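# A short proof of the representer theorem for spectral regularization in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abernethy, Bach, Evgeniou and Vert showed that learning a compact operator under any spectral penalty reduces to a problem over matrices. This note proves their theorem in full from one bilinear identity. Evaluated at the training pairs, the identity controls the risk. Evaluated at one further pair per singular value, it controls the penalty. The proof uses no variational formula for singular values, no lemma on projections and no adjoints.

## 1. Collaborative filtering with attributes

**The problem.** Some customers have rated some movies, and the remaining ratings are to be predicted. A standard method fits a matrix of low rank or small trace norm (Srebro et al., 2004). To make use of attributes, Abernethy et al. (2009a,b) place movies $x$ and customers $y$ in Hilbert spaces and predict $\langle x,Fy\rangle$. The compact operator $F$ is penalized through its singular values. Their main result, a generalized representer theorem, confines the search for $F$ to a finite-dimensional space determined by the data.

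**Earlier work.** For the Hilbert–Schmidt penalty, the classical representer theorem suffices (Schölkopf et al., 2001). Abernethy et al. (2006) added a rank constraint. Their later proof for general penalties replaces $F$ by $PFQ$, where $P$ and $Q$ project onto the spans of the data. It rests on the lemma
$$\sigma_k(PFQ)\le\sigma_k(F)\qquad(k\ge1).$$
Tabaghi et al. (2019) reuse this lemma for operator regression, and Signoretto et al. (2013) extend the theorem to tensors. Argyriou et al. (2009), Yu et al. (2013), and Argyriou and Dinuzzo (2014) characterize representer theorems by monotonicity conditions, which must then be verified for spectral penalties. Argyriou et al. (2010) treat matrices through von Neumann's theory of orthogonally invariant norms.

**Contribution.** I give a direct proof of the theorem and of its reformulation with Gram matrices. The only spectral fact assumed is the decomposition that defines singular values.

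The operator constructed is the same as that of Abernethy et al. The dimension count used is the classical one behind Cauchy interlacing and the Courant–Fischer theorem. Using that count directly, without a min–max formula, is an idea found in Ikebe et al. (1987) for Hermitian matrices; see also Parlett (1998). What this note adds is a shorter path from the count to the representer theorem. Section 7 compares it with the known paths.

## 2. The idea

Suppose that $H$ is built from the spans of the data and agrees with $F$ on them. Then $H$ and $F$ also give the same rating to any *artificial* movie and customer taken from these spans.

Mix the first $k$ singular pairs of $H$ into one such movie and customer, with the same unit vector of weights on both sides. Whatever the weights, $H$ rates this pair at least $\sigma_k(H)$. Since there are $k$ weights, they can be chosen to hide the customer from the first $k-1$ singular directions of $F$. Then $F$ rates the pair at most $\sigma_k(F)$.

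## 3. Spectra of compact operators

**Classical facts.** Let $\mathcal X$ and $\mathcal Y$ be real Hilbert spaces of any dimension. Write $\mathcal B_0(\mathcal Y,\mathcal X)$ for the compact operators from $\mathcal Y$ to $\mathcal X$, and $x\otimes y$ for the operator $h\mapsto\langle y,h\rangle x$. Every $F\in\mathcal B_0(\mathcal Y,\mathcal X)$ is a finite or countable sum
$$F=\sum_r\sigma_r(F)\,f_r\otimes g_r, \tag{1}$$
with $(f_r)$ and $(g_r)$ orthonormal and the coefficients positive and non-increasing. These coefficients are uniquely determined and are called the singular values of $F$. For $r$ beyond the rank of $F$, set $\sigma_r(F)=0$ and $g_r=0$.

**Matrices as operators.** Given finite orthonormal families $(u_i)$ in $\mathcal X$ and $(v_j)$ in $\mathcal Y$, associate with a matrix $\alpha$ the operator
$$F_\alpha=\sum_{i,j}\alpha_{ij}\,u_i\otimes v_j .$$
Let $\alpha=\sum_{r=1}^d\tau_rp_rq_r^\top$ be a singular value decomposition, where $d=\operatorname{rank}\alpha$ and $\tau_1\ge\dots\ge\tau_d>0$. Substituting it gives
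$$F_\alpha=\sum_{r=1}^d\tau_r\,a_r\otimes b_r,\qquad a_r=\sum_i(p_r)_iu_i,\quad b_r=\sum_j(q_r)_jv_j. \tag{2}$$
The families $(a_r)$ and $(b_r)$ are orthonormal, so $F_\alpha$ has the same singular values as $\alpha$.

## 4. Learning an operator with a spectral penalty

**Definition.** A *spectral penalty function* has the form
$$\Omega(F)=\sum_{k\ge1}s_k(\sigma_k(F)),$$
where each $s_k:[0,\infty)\to[0,\infty]$ is non-decreasing and vanishes at $0$.

**Examples.** The choices $s_k(t)=t$ and $s_k(t)=t^2$ give the trace norm and the squared Hilbert–Schmidt norm. Taking $s_{m+1}(t)=\infty$ for $t>0$ restricts the rank to at most $m$. Neither convexity nor continuity is required.

**Setting.** Fix data $(x_n,y_n,t_n)\in\mathcal X\times\mathcal Y\times\mathbb R$ for $n=1,\dots,N$, an arbitrary loss $\ell$, and a weight $\lambda\ge0$. The problem is
$$\min_{F\in\mathcal B_0(\mathcal Y,\mathcal X),\ \Omega(F)<\infty}\ R_N(F)+\lambda\Omega(F),\qquad R_N(F)=\frac1N\sum_{n=1}^N\ell(\langle x_n,Fy_n\rangle,t_n). \tag{3}$$

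Let $\mathcal X_N$ and $\mathcal Y_N$ be the spans of the $x_n$ and of the $y_n$. Choose any orthonormal bases $(u_1,\dots,u_{m_{\mathcal X}})$ and $(v_1,\dots,v_{m_{\mathcal Y}})$ of these spans. The space $\mathcal X_N\otimes\mathcal Y_N$ consists of the operators $F_\alpha$ with $\alpha\in\mathbb R^{m_{\mathcal X}\times m_{\mathcal Y}}$.

## 5. The generalized representer theorem

**Theorem 1 (Abernethy, Bach, Evgeniou and Vert).** *Let $\Omega$ be any spectral penalty function. If problem (3) has a solution, then it has one in $\mathcal X_N\otimes\mathcal Y_N$, that is, one of the form*
$$\sum_{i=1}^{m_{\mathcal X}}\sum_{j=1}^{m_{\mathcal Y}}\alpha_{ij}\,u_i\otimes v_j .$$

**Proof.** Let $F$ be a solution. Put $\alpha_{ij}=\langle u_i,Fv_j\rangle$ and $H=F_\alpha$. Since $\langle u_i,Hv_j\rangle=\alpha_{ij}$ too, bilinearity gives
$$\langle x,Hy\rangle=\langle x,Fy\rangle\qquad\text{for all }x\in\mathcal X_N,\ y\in\mathcal Y_N. \tag{4}$$
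In particular, $R_N(H)=R_N(F)$.

Write $F$ as in (1) and $H$ as in (2), and let $1\le k\le d$. Any $k-1$ homogeneous linear equations in $k$ unknowns have a nonzero solution. So there is a unit vector $c\in\mathbb R^k$ such that $y=\sum_{r\le k}c_rb_r$ is orthogonal to $g_1,\dots,g_{k-1}$. Put $x=\sum_{r\le k}c_ra_r$. Then $x\in\mathcal X_N$ and $y\in\mathcal Y_N$ are unit vectors. By (4), Cauchy–Schwarz and Bessel's inequality,
$$\tau_k\le\sum_{r\le k}\tau_rc_r^2=\langle x,Hy\rangle=\langle x,Fy\rangle\le\|Fy\|=\Big(\sum_{r\ge k}\sigma_r(F)^2\langle g_r,y\rangle^2\Big)^{1/2}\le\sigma_k(F). \tag{5}$$
The $s_k$ are non-decreasing and non-negative, so $\Omega(H)=\sum_{k\le d}s_k(\tau_k)\le\Omega(F)<\infty$. Hence $H$ is also a solution. ∎

## 6. The finite-dimensional problem

Abernethy et al. also show that the coefficients can be computed from the Gram matrices $K=(\langle x_n,x_{n'}\rangle)$ and $G=(\langle y_n,y_{n'}\rangle)$ alone. This part is a change of coordinates.

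**Corollary 2.** *Let $X\in\mathbb R^{N\times m_{\mathcal X}}$ and $Y\in\mathbb R^{N\times m_{\mathcal Y}}$ be any matrices with $XX^\top=K$ and $YY^\top=G$. There are orthonormal bases $(u_i)$ of $\mathcal X_N$ and $(v_j)$ of $\mathcal Y_N$ with $x_n=\sum_iX_{ni}u_i$ and $y_n=\sum_jY_{nj}v_j$. If (3) has a solution, then so does*
$$\min_{\alpha\in\mathbb R^{m_{\mathcal X}\times m_{\mathcal Y}},\ \Omega(\alpha)<\infty}\ \frac1N\sum_{n=1}^N\ell\big((X\alpha Y^\top)_{nn},t_n\big)+\lambda\Omega(\alpha), \tag{6}$$
*and, in these bases, $\alpha$ solves (6) exactly when $F_\alpha$ solves (3).*

**Proof.** For $w\in\mathbb R^N$ we have $\|\sum_nw_nx_n\|^2=w^\top Kw=\|X^\top w\|^2$. Thus $\sum_nw_nx_n\mapsto X^\top w$ is a well-defined linear isometry from $\mathcal X_N$ to $\mathbb R^{m_{\mathcal X}}$. It is onto because the dimensions agree, and it sends $x_n$ to the $n$-th row of $X$. Take for $(u_i)$ the preimage of the standard basis, and construct $(v_j)$ in the same way.

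Now $\langle x_n,F_\alpha y_n\rangle=(X\alpha Y^\top)_{nn}$, and $\Omega(F_\alpha)=\Omega(\alpha)$ by (2). So (6) is the restriction of (3) to $\mathcal X_N\otimes\mathcal Y_N$. By Theorem 1, this space contains a solution of (3). ∎

## 7. Two questions

**What has been removed?** The shortest earlier argument I know for the full theorem is the one through $PFQ$. Its lemma has two standard proofs, and each starts from a separate theorem on compact operators (see Gohberg and Krein, 1969, Chapter II, for such formulas).

- *By max–min.* One proves that $\sigma_k(T)=\max_{\dim S=k}\min_{y\in S,\|y\|=1}\|Ty\|$ and deduces $\sigma_k(PT)\le\sigma_k(T)$. The factor $Q$ takes a further step, usually a passage to adjoints.
- *By low-rank approximation.* One proves that $\sigma_k(T)=\min_{\operatorname{rank}R<k}\|T-R\|$. One then takes an optimal $R$ for $F$ and bounds both the rank of $PRQ$ and the norm of $P(F-R)Q$.

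Each route needs both inequalities in its formula, one for $F$ and the other for $PFQ$. The usual proof of either formula already contains the dimension count and the estimates at the two ends of (5). The formula must then be combined with properties of projections to obtain the lemma, and $PFQ$ must be expanded in the bases of the data.

In Section 5, the count and those two estimates prove the theorem outright. The variational formula and the deduction of the lemma from it both disappear. The left and right sides of $F$ are handled together by identity (4), which is needed for the risk anyway, and $H$ has the required form by definition.

**Could the remaining inequality be avoided?** It could not, because the theorem implies it. For matrices, it is the upper interlacing inequality for singular values of submatrices (Thompson, 1972).

**Proposition 3.** *The statement of Theorem 1, even for the square loss alone, implies the following. If $F$ is compact, $(u_i)$ and $(v_j)$ are finite orthonormal families, and $\alpha_{ij}=\langle u_i,Fv_j\rangle$, then $\sigma_k(\alpha)\le\sigma_k(F)$ for every $k$.*

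**Proof.** Fix $k$ and take all the triples $(u_i,v_j,\alpha_{ij})$ as data. Let $\lambda=1$, $s_k(t)=\max(t-\sigma_k(F),0)$, and $s_r=0$ for $r\ne k$. The objective is non-negative and vanishes at $F$. By Theorem 1 it also vanishes at some $F_\beta$. Zero risk forces $\beta=\alpha$. Zero penalty, together with (2), then gives $\sigma_k(\alpha)\le\sigma_k(F)$. ∎

Thus any proof of the full theorem also proves the inequality between the two ends of (5).

## 8. Conclusion

The generalized representer theorem follows from the singular value decomposition, one bilinear identity and one underdetermined linear system. The proof covers arbitrary Hilbert spaces and losses, and penalties that are non-convex, discontinuous or infinite-valued. Its ingredients are classical, and the simplification consists in removing the intermediate results between them and the theorem.
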